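# A DIRECT PROOF OF THE D-GAP ERROR BOUND FOR VECTOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Charitha proved that the square root of the D-gap function is a global error bound for a weak vector equilibrium problem. The bifunctions are assumed convex in the second variable, with gradients in that variable that are Lipschitz and strongly monotone in the first. The regularizing term is uniformly strongly convex with Lipschitz gradient. We prove this theorem under the same hypotheses, with no loss in the constant, by differentiating one function of one real variable. The usual intermediate estimates for the maximizer of the regularized problem are not needed.

**Key words:** *vector equilibrium problem, D-gap function, global error bound, strong monotonicity*

**Mathematics Subject Classification:** *49J40, 47J20, 90C33*

## 1 Introduction

Vector equilibrium problems put multiobjective optimization and vector variational inequalities into a common form. Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $f_1,\dots,f_m:\mathbb R^n\times\mathbb R^n\to\mathbb R$ satisfy $f_i(x,x)=0$ for all $x$. The weak vector equilibrium problem is

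$$weakVEP:\qquad \text{find } x\in K \text{ such that } \max_{1\le i\le m} f_i(x,y)\ge0\quad\forall y\in K. \tag{1.1}$$

We write $sol(weakVEP)$ for its solution set.

A D-gap function is a difference of two regularized gap functions of the type introduced by Fukushima [6]. Peng [13] and Yamashita, Taji and Fukushima [15] used it to obtain unconstrained reformulations and error bounds for variational inequalities. The construction was carried over to scalar equilibrium problems in [8, 16, 2] and to vector variational inequalities in [4]. Charitha [3] treated $weakVEP$. The main result there, Theorem 4.4, bounds the distance from any $x\in\mathbb R^n$ to $sol(weakVEP)$ by a multiple of the square root of the D-gap function. Its convexity, Lipschitz and strong monotonicity hypotheses are recalled in Sections 2 and 4.

The shortest proofs of such bounds known to us follow the scheme of [15], as does [3]. Given a solution, one takes the maximizer $y_\beta(x)$ of a regularized problem and writes down its optimality condition. From this one bounds the distance to the solution by the residual $\|x-y_\beta(x)\|$, as in Pang [12]. A second estimate bounds the residual by the D-gap function. For variational inequalities there are other approaches. Those in [9, 10] use generalized differentiation and cover some nonmonotone maps. The one in [1] uses a contraction and restricts the regularization parameter.

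Our proof does not pass through the residual. We take an arbitrary feasible point and move it towards a solution while the regularization parameter decreases. Completing a square shows that the regularized objective falls at a rate at least proportional to the squared distance from $x$ to that solution. This is the error bound.

Several ingredients are borrowed. The way in which strong monotonicity and Lipschitz continuity are combined comes from the residual estimate [12, 15, 3]. Testing a single regularized gap function on a segment ending at the solution is an old device; cf. [14] and [5, Section 10.2]. Differentiation in the regularization parameter is familiar from Moreau envelopes. What we add is to move the test point and the parameter together, which compares the two gap functions directly.

Sections 2 and 3 give the definitions and, for completeness, the basic properties of the gap functions. Section 4 proves the main theorem, using from those sections only the assumptions, the definitions and the elementary inequalities (2.2). Section 5 gives two further consequences of the computation.

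## 2 Regularized Gap Function

Let $S^m=\{\xi\in\mathbb R^m_+:\sum_i\xi_i=1\}$. For $\xi\in S^m$ put $f_\xi=\sum_i\xi_if_i$ and consider

$$EP_\xi:\qquad\text{find } u\in K\text{ such that } f_\xi(u,y)\ge0\quad\forall y\in K. \tag{2.1}$$

Every solution of $EP_\xi$ solves $weakVEP$, because $f_\xi\le\max_i f_i$. As in [3], the following assumption is in force throughout.

**Assumption A.** The functions $f_i(x,\cdot)$ are convex on $K$ whenever $x\in K$.

The conditions of [3] on the regularizing term $H:\mathbb R^n\times\mathbb R^n\to\mathbb R$ are as follows, with constants $\lambda>0$ and $L\ge 0$ and for all $x,y,z\in\mathbb R^n$.

- B1) $H$ is of class $C^1$.
- B2) $H\ge0$.
- B3) $H(x,y)=0$ exactly when $x=y$.
- B4) $H(x,z)\ge H(x,y)+\langle\nabla_yH(x,y),z-y\rangle+\lambda\|z-y\|^2$.
- B5) $\|\nabla_yH(x,z)-\nabla_yH(x,y)\|\le L\|z-y\|$.

We always assume B1)–B4). Since $x$ minimizes $H(x,\cdot)$, we have $\nabla_yH(x,x)=0$. Hence

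$$H(x,w)\ge\lambda\|w-x\|^2,\qquad \langle\nabla_yH(x,w),w-x\rangle\ge0,\qquad \|\nabla_yH(x,w)\|\le L\|w-x\|. \tag{2.2}$$

The first two inequalities follow from B4), and the third holds under B5).

For $\gamma>0$, the regularized gap functions with and without scalarization are

$$\psi_\gamma(x,\xi)=-\inf_{y\in K}\{f_\xi(x,y)+\gamma H(x,y)\},\qquad h_\gamma(x)=-\inf_{y\in K}\{\max_i f_i(x,y)+\gamma H(x,y)\}. \tag{2.3}$$

Clearly $h_\gamma(x)\le\psi_\gamma(x,\xi)$. If the functions $f_i(x,\cdot)$ are convex on $K$, they have affine minorants, so both numbers are finite by (2.2).

The next lemma is the identity in [3, Proposition 2.15].

**Lemma 2.1.** *Let $x\in\mathbb R^n$ and let each $f_i(x,\cdot)$ be convex on $K$. Then $h_\gamma(x)=\psi_\gamma(x,\xi)$ for some $\xi\in S^m$.*

*Proof.* Put $q_i=f_i(x,\cdot)+\gamma H(x,\cdot)+h_\gamma(x)$, so that $\max_iq_i\ge0$ on $K$. The nonempty open convex set
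$$\{p\in\mathbb R^m:\ \text{there is } y\in K \text{ with } p_i>q_i(y)\text{ for all } i\}$$
omits $0$ and is stable under addition of $\mathbb R^m_+$. Separating it from $0$ gives $\xi\in S^m$ with $\sum_i\xi_iq_i\ge0$ on $K$. Thus $\psi_\gamma(x,\xi)\le h_\gamma(x)$. □

## 3 D-Gap Functions

Fix $0<\alpha<\beta$. The two D-gap functions of [3] are

$$\phi_{\alpha\beta}(x)=\inf_{\xi\in S^m}\{\psi_\alpha(x,\xi)-\psi_\beta(x,\xi)\},\qquad \zeta_{\alpha\beta}(x)=h_\alpha(x)-h_\beta(x). \tag{3.1}$$

We write infima in (2.3) and (3.1) because the error bound does not require them to be attained.

The following comparison removes the need for a separate error analysis of $\zeta_{\alpha\beta}$.

**Proposition 3.1.** *Let $x\in\mathbb R^n$ and let each $f_i(x,\cdot)$ be convex on $K$. Then $0\le\phi_{\alpha\beta}(x)\le\zeta_{\alpha\beta}(x)$.*

*Proof.* The first inequality holds because $H\ge0$. For the second, choose $\xi$ with $h_\alpha(x)=\psi_\alpha(x,\xi)$ and use $h_\beta(x)\le\psi_\beta(x,\xi)$. □

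We also record the unconstrained reformulations [3, Theorems 3.5 and 3.7]. The argument is standard and is not used later.

**Proposition 3.2.** *Let $x\in\mathbb R^n$ and let each $f_i(x,\cdot)$ be convex and continuous on $K$. Then*
$$x\in sol(weakVEP)\iff\zeta_{\alpha\beta}(x)=0\iff\phi_{\alpha\beta}(x)=0.$$

*Proof.* If $x$ is a solution, then $h_\alpha(x)=h_\beta(x)=0$, so $\zeta_{\alpha\beta}(x)=0$. This in turn gives $\phi_{\alpha\beta}(x)=0$ by Proposition 3.1.

Suppose that $\phi_{\alpha\beta}(x)=0$. Each $f_i(x,\cdot)+\alpha H(x,\cdot)$ is coercive on $K$. Hence the infima defining $\psi_\alpha(x,\xi)$ and $\psi_\beta(x,\xi)$ are attained in a compact set independent of $\xi$, and they are continuous in $\xi$. Choose $\xi$ for which they are equal, and choose $y\in K$ attaining the second. Then
$$0=\psi_\alpha(x,\xi)-\psi_\beta(x,\xi)\ge(\beta-\alpha)H(x,y).$$
So $x=y\in K$ and $\psi_\beta(x,\xi)=0$. For $v\in K$ and $t\downarrow0$, convexity now gives
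$$0\le tf_\xi(x,v)+\beta H(x,x+t(v-x))=tf_\xi(x,v)+o(t).$$
Thus $x$ solves $EP_\xi$. □

## 4 Error Bounds

Let each $f_i(x,\cdot)$ be differentiable. The remaining hypotheses of [3] require constants $L_i,a_i>0$ such that, for all $x,u,w\in\mathbb R^n$:

- C1) $\|\nabla_yf_i(x,w)-\nabla_yf_i(u,w)\|\le L_i\|x-u\|$;
- C2) $\langle\nabla_yf_i(x,w)-\nabla_yf_i(u,w),x-u\rangle\ge a_i\|x-u\|^2$.

**Remark 4.1.** The displayed formula for C2) in [3] has a norm in place of the inner product and allows $a_i=0$. These are misprints. The condition is called strong monotonicity there, and the form above is the one used in [3, (4.9)] and checked in [3, Examples 5.4 and 5.5].

For a fixed $\xi\in S^m$ write
$$g=f_\xi,\qquad \mu=\sum_i\xi_ia_i,\qquad \ell=\sum_i\xi_iL_i.$$
Given $x$ and $u$, put $\Delta=g(x,\cdot)-g(u,\cdot)$. Averaging C1) and C2) gives

$$\|\nabla\Delta(w)\|\le\ell\|x-u\|,\qquad\langle\nabla\Delta(w),x-u\rangle\ge\mu\|x-u\|^2\qquad\forall w\in\mathbb R^n. \tag{4.1}$$

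In particular, $0<\mu\le\ell$.

The solvability of $EP_\xi$ is classical, and [3] quotes it from the theory of variational inequalities. To be self-contained we include the usual proximal contraction argument; cf. [7, 11].

**Lemma 4.2.** *Under Assumption A, C1) and C2), $EP_\xi$ has a solution for every $\xi\in S^m$.*

*Proof.* Let $t=\mu/\ell^2$. For $x\in K$, let $y=P(x)$ minimize the continuous, strongly convex function $tg(x,\cdot)+\frac12\|\cdot-x\|^2$ over $K$. Compare $y$ with $y+\varepsilon(z-y)$, use convexity, and let $\varepsilon\downarrow0$. This gives

$$\langle x-y,z-y\rangle\le t\,[g(x,z)-g(x,y)]\qquad\forall z\in K. \tag{4.2}$$

Take $z=P(u)$ with $u\in K$, and add the same inequality with $(x,y)$ and $(u,z)$ interchanged. By the mean value theorem, for some $w$,
$$\|z-y\|^2+\langle x-u,z-y\rangle\le t\,[\Delta(z)-\Delta(y)]=t\langle\nabla\Delta(w),z-y\rangle.$$
The Cauchy–Schwarz inequality and (4.1) yield
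$$\|P(u)-P(x)\|^2\le\|x-u-t\nabla\Delta(w)\|^2\le(1-\mu^2/\ell^2)\|x-u\|^2.$$
So $P$ has a fixed point by Banach's theorem, and (4.2) shows that it solves $EP_\xi$. □

We now prove the main theorem of [3].

**Theorem 4.3.** *Suppose that Assumption A, B1)–B5), C1) and C2) hold. Let $0<\alpha<\beta$ and $c=\max_i(L_i+\beta L)/a_i$. Then $\phi_{\alpha\beta}$ is finite and nonnegative, and*

$$\operatorname{dist}(x,sol(weakVEP))\le\frac{c}{\sqrt{\lambda(\beta-\alpha)}}\sqrt{\phi_{\alpha\beta}(x)}\qquad\forall x\in\mathbb R^n. \tag{4.3}$$

*Proof.* Fix $x\in\mathbb R^n$ and $\xi\in S^m$, and note that $\ell+\beta L\le c\mu$. Let $u$ solve $EP_\xi$ and put $d=\|x-u\|$. On $K$ the function $g(x,\cdot)$ dominates the Lipschitz function $\Delta$, so $\psi_\alpha(x,\xi)$ and $\psi_\beta(x,\xi)$ are finite by (2.2).

Take any $y\in K$. With $k=2\lambda/(\mu c^2)$, define
$$w(s)=u+e^{k(s-\beta)}(y-u),\qquad\theta(s)=\Delta(w(s))+sH(x,w(s))\qquad(\alpha\le s\le\beta).$$
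Write $w=w(s)$ and $r=\|w-x\|$. We have $w'=k(w-u)$ and $w-u=(x-u)+(w-x)$. So (2.2) and (4.1) give

$$\begin{aligned}
\theta'(s)&=H(x,w)+k\langle\nabla\Delta(w),w-u\rangle+ks\langle\nabla_yH(x,w),w-u\rangle\\
&\ge\lambda r^2+k(\mu d^2-\ell dr)-ksLdr\\
&\ge\lambda r^2+k\mu(d^2-cdr)\\
&=\lambda(r-d/c)^2+\lambda d^2/c^2 .
\end{aligned} \tag{4.4}$$

Hence $\theta(\beta)-\theta(\alpha)\ge\lambda(\beta-\alpha)d^2/c^2$.

Now $w(\beta)=y$, and $z=w(\alpha)$ lies on the segment $[u,y]\subseteq K$. Since $g(u,u)=0\le g(u,y)$, convexity gives $g(u,z)\le g(u,y)$. Therefore

$$g(x,y)+\beta H(x,y)\ \ge\ g(x,z)+\alpha H(x,z)+\frac{\lambda(\beta-\alpha)}{c^2}d^2\ \ge\ -\psi_\alpha(x,\xi)+\frac{\lambda(\beta-\alpha)}{c^2}d^2 .$$

Taking the infimum over $y\in K$, and recalling that $u\in sol(weakVEP)$, we get
$$\psi_\alpha(x,\xi)-\psi_\beta(x,\xi)\ge\frac{\lambda(\beta-\alpha)}{c^2}\operatorname{dist}(x,sol(weakVEP))^2 .$$
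This holds for every $\xi\in S^m$, which proves (4.3). □

Proposition 3.1 now gives the second error bound at once.

**Corollary 4.4.** *Under the hypotheses of Theorem 4.3, inequality (4.3) holds with $\zeta_{\alpha\beta}$ in place of $\phi_{\alpha\beta}$ at every $x\in\mathbb R^n$ for which the functions $f_i(x,\cdot)$ are convex on $K$.*

The treatment of $\zeta_{\alpha\beta}$ in [3, Proposition 2.15 and Section 3.1] uses this convexity at all $x\in\mathbb R^n$, although Assumption A is stated only for $x\in K$. With that reading, Corollary 4.4 is [3, Theorem 4.6]. Theorem 4.3 needs Assumption A only as stated.

**Remark 4.5.** The proof in [3] produces the constant $(\ell+\beta L)/\mu$ for a weight $\xi$ that depends on $x$. Our $c$ is the maximum of this expression over $S^m$, so it is independent of $x$.

The computation (4.4) replaces all three steps of the residual scheme:

- the construction of $y_\beta$ and its optimality condition;
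- the bound on the distance by the residual [3, Theorem 4.3];
- the bound on the residual by the D-gap function [3, Proposition 3.4].

Once a solution $u$ is given, no extremum has to be attained, and even the closedness of $K$ is not used. Since all weights are treated alike, continuity in $\xi$ and the parametric optimization theorem behind it are not needed. Corollary 4.4 avoids the second residual estimate [3, Theorem 4.5] and its subdifferential calculus.

## 5 Applications

Letting the speed $k$ depend on $s$ improves the constant. Put $c_\gamma=\max_i(L_i+\gamma L)/a_i$, so that $c=c_\beta$.

**Corollary 5.1.** *Under their respective hypotheses, Theorem 4.3 and Corollary 4.4 hold with $\sqrt{c_\alpha c_\beta}$ in place of $c$.*

*Proof.* In the proof of Theorem 4.3 use
$$c(s)=\frac{\ell+sL}{\mu},\qquad k(s)=\frac{2\lambda}{\mu c(s)^2},\qquad w(s)=u+\exp\Big(-\int_s^\beta k(\tau)\,d\tau\Big)(y-u).$$
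Then (4.4) gives $\theta'(s)\ge\lambda d^2/c(s)^2$. Moreover,
$$\int_\alpha^\beta\frac{ds}{c(s)^2}=\frac{\beta-\alpha}{c(\alpha)c(\beta)}\ge\frac{\beta-\alpha}{c_\alpha c_\beta}.$$
The rest of the proof is unchanged. □

**Example 5.2.** Let $m=n=1$, $K=\mathbb R$, $f_1(x,y)=ax(y-x)$ with $a>0$, and $H(x,y)=\frac12(y-x)^2$. Then $a_1=L_1=a$, $\lambda=\frac12$ and $L=1$. The only solution is $0$, and
$$\phi_{\alpha\beta}(x)=\frac{(\beta-\alpha)a^2x^2}{2\alpha\beta}.$$
The least constant that can replace $c$ in (4.3) is $\sqrt{\alpha\beta}/a$, while Corollary 5.1 gives $\sqrt{(a+\alpha)(a+\beta)}/a$. Their ratio tends to $1$ as $a\downarrow0$. Hence the constant in Corollary 5.1 cannot be multiplied by any absolute factor smaller than $1$.

The proof also allows nonsmooth convex terms. For D-gap functions of scalar problems with such terms, see [8].

**Corollary 5.3.** *Let $f_i$ and $H$ satisfy the hypotheses of Theorem 4.3, and let $\varphi_i:\mathbb R^n\to\mathbb R$ be convex. Then (4.3) holds, with the same constant, for the problem and the D-gap function defined by*
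$$\tilde f_i(x,y)=f_i(x,y)+\varphi_i(y)-\varphi_i(x).$$

*Proof.* The new bifunctions vanish on the diagonal, and $\tilde f_i(x,\cdot)$ is convex and continuous on $K$ for $x\in K$. Each difference $\Delta$ changes only by a constant, so it is still differentiable and satisfies (4.1). The proofs of Lemma 4.2 and Theorem 4.3 use no other property of the bifunctions. □

## 6 Conclusions

Under the hypotheses of [3], the global D-gap error bound for $weakVEP$ follows from the solvability of the scalarized problems and the single estimate (4.4). The same estimate gives a smaller constant and allows additive nonsmooth convex terms. At points where the bifunctions are convex in the second variable, the D-gap function without scalarization dominates the scalarized one and inherits its error bound.
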